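# Worst-case estimation error of three-level SCAD and other symmetric submodular penalties in the growth curve model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-level SCAD estimator penalizes the rows, the columns and the entries of the coefficient matrix in a growth curve model. We ask whether three levels give a smaller estimation error than two. We assume normal errors, a well-conditioned design and a nonrandom weight matrix. The $m\times q$ coefficient matrix has at most $s$ nonzero rows, $t$ nonzero columns and $d$ nonzero entries.

We consider global minimizers under every penalty that is submodular in the absolute coefficients and invariant under relabelling of rows and columns. The penalty may be nonconvex and may be chosen from the data. The best worst-case squared error in this class is, up to constants, that of SCAD with one of its two group penalties removed. The same lower bound holds for all local minimizers of three-level SCAD with comparable tuning parameters within each level. The obstruction is a term $n^{-1}d\log K$, with $K=\min(sq,mt)/d$, which can exceed the minimax risk by an unbounded factor.

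For orthonormal designs with $K\to\infty$, three-level SCAD with one tuning parameter per level pays this term with constant at least 2. Two-level SCAD attains that constant when the cost of locating the nonzero groups is of lower order.

## 1. Introduction

The growth curve model of Potthoff and Roy [16] describes repeated measurements by polynomial profiles whose coefficients depend linearly on explanatory variables. It is written as

$$Y=X\Theta_0Z^\top+\varepsilon ,\tag{1.1}$$

where $Y$ holds $p$ measurements on each of $n$ individuals, $X$ is the $n\times m$ design matrix, $Z$ is the $p\times q$ profile matrix, and $\Theta_0$ is unknown. Throughout, the rows of $\varepsilon$ are independent $N_p(0,\Sigma)$ vectors.

A zero row of $\Theta_0$ removes a variable, a zero column removes a polynomial term, and a zero entry removes one term for one variable. Hu, Xin and You [9] proposed to find all three kinds of zeros at once by adding three SCAD penalties [8]. They established an oracle property for fixed $m$ and $q$. In that setting the entrywise penalty alone already has the oracle property, so the theory does not tell what each level contributes. This leads to our question: *when the dimensions are allowed to be large, does the third level reduce the estimation error?*

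Let $\mathcal S$ be the set of $m\times q$ matrices with at most $s$ nonzero rows, $t$ nonzero columns and $d$ nonzero entries, where $1\le s\le m$, $1\le t\le q$ and $\max(s,t)\le d\le st$. Put

$$\psi=s\log\frac{em}{s}+t\log\frac{eq}{t}+d\log\frac{est}{d},\qquad K=\frac{\min(sq,mt)}{d},$$

$$\psi_r=s\log\frac{em}{s}+d\log\frac{esq}{d},\qquad \psi_c=t\log\frac{eq}{t}+d\log\frac{emt}{d}.$$

The rate $\psi_r/n$ is the minimax rate under row and entry sparsity, as known from the work of Cai, Zhang and Zhou [7] and Li, Zhang and Yin [12]. Its transpose is $\psi_c/n$. Using all three restrictions gives the rate $\psi/n$; the case $d=st$ is in Ma and Wu [14]. One might expect the three-level penalty to attain $\psi/n$.

Several authors have studied the limits of penalization. The closest work is that of Oymak et al. [15]. They show that, in noiseless recovery, a combination of norms generally does no better in order than the best of its components, whereas a combination of nonconvex penalties can do much better. Zhang, Wainwright and Jordan [18] treat nonconvex penalties, but these are coordinate-separable, the design is specially constructed, and the conclusion is that some local minimizer is bad. Ma and Wu [13] obtain barriers for submatrix problems under the planted clique hypothesis.

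Our contribution is to show that, under noise, nonconvexity does not remove the obstruction. For well-conditioned designs and nonrandom weights, the best rate attainable by global minimizers under symmetric submodular penalties is $\min(\psi_r,\psi_c)/n$. This holds for all values of $m,q,s,t,d$. The lower bound needs no complexity hypothesis, and no convexity, continuity or additivity of the penalty. For orthonormal designs we also obtain leading constants.

The main tool is a deterministic inequality for minimizers of symmetric submodular functions. Its proof uses the standard lattice comparison of Topkis [17]. The idea of building a large bipartite graph edge by edge from copies of a small one is borrowed from weak saturation of graphs; see Kalai [10]. The upper bounds and the minimax rate use standard arguments and are included to complete the comparison.

Section 2 introduces the penalties and gives the lower bounds. Section 3 determines the best rate, and Section 4 treats the leading constant. Section 5 gives an example in which selecting rows and columns separately beats selecting them together. Section 6 has concluding remarks, and the Appendix contains all proofs.

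## 2. Least squares estimation with submodular penalty

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. Absolute values, positive parts, maxima $\vee$ and minima $\wedge$ of matrices are taken entrywise. For a nonrandom positive definite weight matrix $V$ and a penalty $P$, let

$$\mathcal L_P(\Theta)=\tfrac12\operatorname{tr}\{(Y-X\Theta Z^\top)V(Y-X\Theta Z^\top)^\top\}+nP(\Theta).\tag{2.1}$$

The three-level SCAD penalty is

$$P(\Theta)=\sum_i \mathrm{pe}_{\kappa_i}(\|\theta_{i\cdot}\|)+\sum_j \mathrm{pe}_{\varsigma_j}(\|\theta_{\cdot j}\|)+\sum_{i,j}\mathrm{pe}_{\lambda_{ij}}(|\theta_{ij}|).\tag{2.2}$$

Here $\mathrm{pe}_\lambda(0)=0$ and $\mathrm{pe}'_\lambda(y)=\min\{\lambda,(a\lambda-y)_+/(a-1)\}$ for $y>0$, with $a=3.7$ as in [8,9].

**Assumption A.** For a fixed $M\ge1$, the eigenvalues of $X^\top X/n$, $Z^\top VZ$, $Z^\top V\Sigma VZ$ and $Z^\top\Sigma^{-1}Z$ lie in $[1/M,M]$.

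We call the design *orthonormal* if $M=1$. If $V=\Sigma^{-1}$, the last three matrices coincide. They equal the identity when the profile polynomials are orthonormal with respect to $\Sigma^{-1}$.

**Assumption B.** The penalty $P$ is real-valued, satisfies $P(\Theta)=P(|\Theta|)$, and is unchanged by permutations of the rows and of the columns. It is submodular:

$$P(A\vee B)+P(A\wedge B)\le P(A)+P(B)\qquad\text{for all }A,B\ge0 .$$

Any term $\phi\{\sum_{(i,j)\in D}h(|\theta_{ij}|)\}$ with $\phi$ concave and $h$ nondecreasing is submodular. Indeed, the inner sums at $A\vee B$ and $A\wedge B$ have the same total as those at $A$ and $B$, and are at least as far apart. Taking $h(y)=y^2$ and $\phi(y)=\mathrm{pe}_\kappa(\sqrt y)$ shows that (2.2) satisfies Assumption B when there is one tuning parameter per level.

The same argument covers the three-level versions of the lasso, MCP, bridge and $\ell_0$ penalties, and of the composite penalties in [5]. The class also contains every permutation-invariant submodular function of the support, and its Lovász extension [1,2]. These need not be sums over rows and columns.

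We first give the deterministic inequality.

**Theorem 2.1.** *Let $Q$ be a real submodular function on the nonnegative $m\times q$ matrices, invariant under row and column permutations. Let $w\ge0$, and let $A$ minimize $Q(B)-\langle w,B\rangle$ over $B\ge0$. Put*

$$\rho_u=\sum_jw_{uj}A_{uj},\qquad \gamma_v=\sum_iw_{iv}A_{iv},\qquad T=\langle w,A\rangle .$$

*Then, for every $(u,v)$,*

$$\sum_{i,j}(w_{ij}-w_{uv})_+\big(A_{uv}-\max\{A_{ij},A_{uj},A_{iv}\}\big)_+\le m\rho_u+q\gamma_v+2T.\tag{2.3}$$

The right side bounds the cost of copying row $u$ into every row and column $v$ into every column. After this copying, any observation larger than $w_{uv}$ that has not yet been fitted can be fitted at a profit. The left side is that profit. Thus a fit that accepts a signal entry cannot ignore too many larger noise entries.

To apply (2.3), fix a set $H\subset\{1,\dots,s\}\times\{1,\dots,t\}$ of $d$ entries, with at most $2d/s$ in each row and $2d/t$ in each column. Such a set is obtained by giving each row $\lfloor d/s\rfloor$ or $\lceil d/s\rceil$ entries and running through the columns cyclically. Let $1_H$ be its indicator matrix. All limits below are taken along sequences of models with $K\to\infty$ and $M$ fixed.

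**Theorem 2.2.** *Under Assumption A, for each $\alpha\in(0,1)$ there is $c=c(M,\alpha)>0$ with the following property. Suppose $\Theta_0=\theta_*1_H$ with $\theta_*>0$, $n\theta_*^2\to\infty$ and $n\theta_*^2\le c\log K$. Then, with probability tending to one,*

$$\|\hat\Theta-\Theta_0\|>(1-\alpha)\|\Theta_0\|\tag{2.4}$$

*holds simultaneously for all $P$ satisfying Assumption B and all global minimizers $\hat\Theta$ of $\mathcal L_P$.*

In this range no penalty in the class improves appreciably on the zero matrix, even if it is chosen with knowledge of $\Theta_0$. By contrast, least squares on the true support has relative error tending to zero.

The results of [9] concern local minimizers, and the tuning parameters there are proportional to standard errors. Call the tuning in (2.2) *$\Lambda$-balanced* if, within each of the three levels, the largest parameter is at most $\Lambda$ times the smallest. A level may be identically zero. Under Assumption A, tuning proportional to the exact standard errors is balanced with $\Lambda$ depending only on $M$.

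**Theorem 2.3.** *Fix $\Lambda\ge1$. Under the conditions of Theorem 2.2, with $c=c(M,\alpha,\Lambda)$, with probability tending to one, (2.4) holds simultaneously for all local minimizers of $\mathcal L_P$ and all $\Lambda$-balanced penalties (2.2).*

## 3. Best attainable rate of estimation

For an estimator $\hat\Theta$, write

$$\mathcal R(\hat\Theta)=\sup_{\Theta_0\in\mathcal S}n\,\mathrm E\|\hat\Theta-\Theta_0\|^2 .$$

The results of this section are nonasymptotic. The symbol $\asymp$ denotes equality up to factors depending only on $M$ and, where relevant, $\Lambda$.

**Theorem 3.1.** *Under Assumption A, take $\varsigma_j=0$ in (2.2) and*

$$\sqrt n\,\lambda_{ij}=2M^2\sqrt{2\log(sq/d)},\qquad \sqrt n\,\kappa_i=2M^2\big\{\sqrt{2d/s}+\sqrt{2\log(m/s)}\big\}.$$

*Any global minimizer satisfies $\mathcal R(\hat\Theta)\le C(M)\psi_r$. The transposed choice gives $C(M)\psi_c$.*

**Theorem 3.2.** *Under Assumption A, the infimum of $\mathcal R$ over all estimators is $\asymp\psi$.*

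Let $\mathcal P$ be the class of estimators that, for each data set, are either

- a global minimizer of $\mathcal L_P$ for some $P$ satisfying Assumption B, or
- a local minimizer of $\mathcal L_P$ for some $\Lambda$-balanced penalty (2.2).

The penalty may depend on the data in any way.

**Corollary 3.3.** *Under Assumption A,*

$$\inf_{\hat\Theta\in\mathcal P}\mathcal R(\hat\Theta)\asymp\psi+d\log K\asymp\min(\psi_r,\psi_c).$$

*The rate is attained by a SCAD penalty with only two levels.*

So one of the two group levels is always redundant for the worst-case rate. It is the column level when $q/t\le m/s$, and the row level otherwise. The class $\mathcal P$ attains the minimax rate if and only if $d\log K=O(\psi)$.

## 4. Leading constant for orthonormal designs

For orthonormal designs the constant in Theorems 2.2 and 2.3 can be made explicit.

**Theorem 4.1.** *Let Assumption A hold with $M=1$, and fix $\alpha\in(0,1)$ and $\eta\in[0,1]$. Suppose $\Theta_0=\theta_*1_H$ with $\theta_*>0$, $n\theta_*^2\to\infty$ and*

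$$n\theta_*^2\le(2-\eta-\alpha)\log K .$$

*Then, with probability tending to one, (2.4) holds simultaneously for the following matrices.*

*(i) All global minimizers under penalties satisfying Assumption B that have at most $dK^\eta$ nonzero entries. If $\eta=1$, the restriction on the number of entries can be dropped.*

*(ii) All local minimizers under (2.2) with one tuning parameter per level. Here one may take $\eta=0$, and the number of nonzero entries is unrestricted.*

Letting $\alpha\downarrow0$ shows that global minimizers under Assumption B have $\mathcal R\ge(1-o(1))d\log K$. The bound improves to $(2-o(1))d\log K$ for three-level SCAD as in (ii). It also improves to this value for global minimizers that select $dK^{o(1)}$ entries with probability tending to one, uniformly over $\mathcal S$.

The theorem also limits the oracle property. Suppose $n\theta_*^2\to\infty$ and $n\theta_*^2\le(2-\alpha)\log K$. Least squares on the true support has $d$ nonzero entries and violates (2.4). Hence, with probability tending to one, it is not a global minimizer for any penalty satisfying Assumption B.

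The constant 2 is attained with two levels.

**Theorem 4.2.** *Let Assumption A hold with $M=1$. Suppose $sq\le mt$ and $s\log(m/s)=o(d\log K)$. Take $\varsigma_j=0$ in (2.2) and*

$$\sqrt n\,\lambda_{ij}=\sqrt{2\log K},\qquad \sqrt n\,\kappa_i=\sqrt{2d/s}+2\sqrt{\log(m/s)} .$$

*Then any global minimizer has $\mathcal R(\hat\Theta)=(2+o(1))d\log K$. For every $\Theta_0\in\mathcal S$, its expected number of nonzero entries is at most $4d$.*

The case $sq>mt$ follows by exchanging rows and columns.

## 5. An example: separate selection of rows and columns

The loss of $\log K$ is not always a price paid for fast computation. For an orthonormal design, let $\bar\Theta=X^\top YVZ/n$ be the unpenalized estimator. Rank its rows by their norms and, separately, rank its columns. Let $\tilde\Theta$ equal $\bar\Theta$ on the intersection of the $s$ largest rows and the $t$ largest columns, and zero elsewhere. Rules of this kind are familiar in submatrix localization [6,11].

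**Theorem 5.1.** *If Assumption A holds with $M=1$, then for a universal constant $C$,*

$$\mathcal R(\tilde\Theta)\le C\big\{st+s\sqrt{q\log(em)}+t\sqrt{m\log(eq)}+s\log(em)+t\log(eq)\big\}.$$

Take $m=q=N\to\infty$, $s=t$ and $d=s^2$, with $\sqrt{N\log N}\le s=o(N)$. Then $K=N/s$, and the preceding results give Table 1.

**Table 1.** Worst-case risk in the example.

| Procedure | $\mathcal R$ |
|---|---|
| Global minimizer, any penalty in Assumption B | at least $(1-o(1))s^2\log(N/s)$ |
| Three-level SCAD, one parameter per level, any local minimizer | at least $(2-o(1))s^2\log(N/s)$ |
| Two-level SCAD of Theorem 4.2 | $(2+o(1))s^2\log(N/s)$ |
| Separate ranking of rows and columns | $\asymp s^2$ |
| Minimax risk | $\asymp s^2$ |

Here two sorting operations attain the minimax rate, while every estimator in $\mathcal P$ misses it by an unbounded factor.

## 6. Concluding remarks

Under Assumption A, adding a third level to a suitably chosen two-level SCAD penalty does not improve the worst-case rate of estimation. Neither does any other symmetric submodular penalty. The minimax rate contains $d\log(est/d)$, in which the numbers of rows and columns interact through their product. Corollary 3.3 shows that these penalties cannot in general exploit that interaction.

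The results concern worst-case squared error. They do not conflict with the fixed-dimensional theory or the simulations of [9], and they do not say that the third level is useless for recovering the support. They also do not cover the weight matrix that [9] estimates from penalized residuals.

Two questions remain open here. The first is whether the constant 1 in Theorem 4.1(i) can be attained by a penalty that selects very many small coefficients. The second is whether permutation invariance can be dropped for penalties fixed before the data are seen.

## Appendix

We use the following conventions. The letter $C$ denotes constants depending only on $M$, $\alpha$ and $\Lambda$. A subscript $D$ restricts a matrix to the index set $D$.

Replace $\Theta$ by $\sqrt n\,\Theta$ and $P$ by $nP(\cdot/\sqrt n)$. This preserves Assumption B and multiplies the SCAD tuning parameters by $\sqrt n$. With $\Delta=\Theta-\Theta_0$, the criterion becomes, up to an additive constant,

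$$\mathcal L_P(\Theta)=\tfrac12\langle\Delta,G\Delta\rangle-\langle\Xi,\Delta\rangle+P(\Theta),\tag{A.1}$$

where $G\Delta=(X^\top X/n)\Delta(Z^\top VZ)$ and $\Xi=(\xi_{ij})=n^{-1/2}X^\top\varepsilon VZ$. The matrix $\Xi$ is centred normal. Its covariance and the operator $G$ both have eigenvalues in $[M^{-2},M^2]$.

For $y\ge0$ we have $\Pr(|\xi_{ij}|\ge y)\le e^{-y^2/2M^2}$, and integration gives

$$\mathrm E(|\xi_{ij}|-\tau)_+^2\le2M^2e^{-\tau^2/2M^2},\qquad\tau\ge0.\tag{A.2}$$

Gaussian concentration [4] states that, for 1-Lipschitz $f$,

$$\Pr\{f(\Xi)>\mathrm Ef(\Xi)+y\}\le e^{-y^2/2M^2}.\tag{A.3}$$

By a union bound, any family of $J$ index sets $D$ of size $r\ge1$ therefore satisfies

$$\mathrm E\max_D\|\Xi_D\|^2\le C(r+\log J).\tag{A.4}$$

For a matrix $\hat\Theta$, we now write $\Delta=\hat\Theta-\Theta_0$ and $R=\Xi-G\Delta$. The function $\lambda y-\mathrm{pe}_\lambda(y)$ is continuously differentiable with derivative zero at the origin. So under (2.2) the criterion is a differentiable function plus a sum of norms. Every local minimizer thus satisfies

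$$R=R^r+R^c+R^e,\qquad \|R^r_{i\cdot}\|\le\kappa_i,\quad\|R^c_{\cdot j}\|\le\varsigma_j,\quad|R^e_{ij}|\le\lambda_{ij},\tag{A.5}$$

where, whenever $\hat\theta_{ij}\ne0$,

$$R^r_{ij}=\mathrm{pe}'_{\kappa_i}(\|\hat\theta_{i\cdot}\|)\frac{\hat\theta_{ij}}{\|\hat\theta_{i\cdot}\|},\qquad R^c_{ij}=\mathrm{pe}'_{\varsigma_j}(\|\hat\theta_{\cdot j}\|)\frac{\hat\theta_{ij}}{\|\hat\theta_{\cdot j}\|},\qquad R^e_{ij}=\mathrm{pe}'_{\lambda_{ij}}(|\hat\theta_{ij}|)\operatorname{sgn}\hat\theta_{ij}.$$

We shall also use, for $y>0$,

$$\mathrm{pe}'_\lambda(y)\ge\lambda-y/(a-1)\ge\lambda-y.\tag{A.6}$$

The lower bounds rest on one lemma. Let $\Theta_0=\mu1_H$ with $\mu=\sqrt n\,\theta_*$, and put

$$\beta=M^2,\qquad\chi=M^2-M^{-2},\qquad b=\beta+\chi\sqrt{8/\alpha},\qquad x=b\mu+\sqrt\mu .$$

To any $\hat\Theta$ we associate

$$W=\beta\hat\Theta+R,\qquad \Gamma=W-\Xi=\beta\Theta_0+(\beta I-G)\Delta,\qquad w=|W|,\qquad A=|\hat\Theta|,$$

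and define $\rho_u,\gamma_v,T$ from $w$ and $A$ as in Theorem 2.1. Call $\hat\Theta$ *accurate* if $\|\Delta\|\le(1-\alpha)\mu\sqrt d$, that is, if (2.4) fails.

**Lemma A.1.** *Fix $\eta\in[0,1]$ and $\Lambda\ge1$. Suppose $\mu\to\infty$ and $(\Lambda Mb\mu)^2\le(2-\eta-\alpha)\log K$. Put*

$$\delta=K^{\eta/2-1}\log K,\qquad L=\{(i,j):|\xi_{ij}|\ge\Lambda x+2\}.$$

*On an event with probability tending to one, the following statements hold.*

*(i) $|L|\ge K^{\alpha/4}mq\delta$.*

*(ii) Every accurate $\hat\Theta$ has an entry $(u,v)$ with $\hat\theta_{uv}\ge\alpha\mu/2$, $w_{uv}\le x$ and*

$$\|A\|^2+\|\Gamma\|^2+\|G\Delta\|^2+m\|A_{u\cdot}\|^2+q\|A_{\cdot v}\|^2\le Cmq\delta.\tag{A.7}$$

*(iii) If in addition $\eta=1$, or $\hat\Theta$ has at most $dK^\eta$ nonzero entries, then this entry can be chosen so that also $m\rho_u+q\gamma_v+2T\le Cmq\delta$.*

**Proof.** (i) In distribution, $\Xi=M^{-1}\Xi'+\Xi''$, where $\Xi'$ has independent standard normal entries and $\Xi''$ is independent of $\Xi'$. A shift can only increase the two-sided tail of a centred normal variable. Conditionally on $\Xi''$, the count $|L|$ therefore dominates a binomial variable with $mq$ trials and success probability

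$$\pi=\Pr\{|N(0,1)|\ge M(\Lambda x+2)\}\ge K^{-1+\eta/2+\alpha/2-o(1)} .$$

Since $mq\ge K$, we have $mq\pi\to\infty$. Hence $|L|\ge mq\pi/2$ with probability tending to one, which gives (i).

Let $D_1$ consist of the first $s$ rows, $D_2$ of the first $t$ columns, and $D_3$ of all entries. Put $K_l=|D_l|/d\ge K$ and $\tau_l=M\sqrt{2\log K_l}$. By Markov's inequality and (A.2), with probability tending to one,

$$\|\Xi_H\|^2\le\sqrt\mu\,d,\qquad\|\Xi_{D_l}\|^2\le\mu^2|D_l|,\qquad\|(|\Xi_{D_l}|-\tau_l)_+\|^2\le\mu^2d\quad(l=1,2,3).\tag{A.8}$$

The rest of the argument is deterministic and assumes that $K$ and $\mu$ are large.

(ii) Let $\hat\Theta$ be accurate. Then $\|A\|$, $\|\Gamma\|$ and $\|G\Delta\|$ are at most $C\mu\sqrt d$. Since $\mu^2d\le\mu^2mq/K\le Cmq\delta$, the first three terms of (A.7) are bounded as claimed.

We discard three kinds of entries from $H$.

- Those with $|\Delta_{ij}|>(1-\alpha/2)\mu$. There are at most $d(1-\alpha)^2/(1-\alpha/2)^2\le d(1-\alpha/2)$.
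- Those with $|((\beta I-G)\Delta)_{ij}|>\chi\mu\sqrt{8/\alpha}$. There are at most $\alpha d/8$, because $\|(\beta I-G)\Delta\|\le\chi\mu\sqrt d$.
- Those with $|\xi_{ij}|>\sqrt\mu$. There are at most $d/\sqrt\mu\le\alpha d/8$.

A set $H_0$ of at least $\alpha d/4$ entries remains. On it, $\hat\theta_{uv}\ge\alpha\mu/2$ and $w_{uv}\le x$. By the bounds on the row and column counts of $H$,

$$\sum_{(u,v)\in H}\big(m\|A_{u\cdot}\|^2+q\|A_{\cdot v}\|^2\big)\le\Big(\frac{2dm}{s}+\frac{2dq}{t}\Big)\|A\|^2\le\frac{4mq}{K}\|A\|^2\le Cd\,mq\delta.\tag{A.9}$$

Averaging over $H_0$ proves (ii).

(iii) Put $T_l=\langle w_{D_l},A_{D_l}\rangle$. We claim that $T_l\le C|D_l|\delta$. If $\eta=1$, then (A.8) gives

$$T_l\le(\|\Gamma\|+\|\Xi_{D_l}\|)\|A\|\le C|D_l|\mu^2K_l^{-1/2}\le C|D_l|\delta .$$

If $A$ has at most $dK^\eta$ nonzero entries, then $\sum_{i,j} A_{ij}\le\sqrt{dK^\eta}\,\|A\|$, and

$$T_l\le\|\Gamma\|\|A\|+\tau_l\sum_{i,j}A_{ij}+\|(|\Xi_{D_l}|-\tau_l)_+\|\|A\|\le C|D_l|\,\frac{\mu^2+\mu K^{\eta/2}\sqrt{\log K_l}}{K_l}.$$

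This is at most $C|D_l|\delta$, since $\sqrt{\log y}/y$ decreases for large $y$ and $\mu^2\le2\log K$. The claim follows.

Hence $T=T_3\le Cmq\delta$, and

$$\sum_{(u,v)\in H}(m\rho_u+q\gamma_v)\le\frac{2dm}{s}T_1+\frac{2dq}{t}T_2\le Cd\,mq\delta .$$

Add this inequality to (A.9) and average over $H_0$. $\square$

**Proof of Theorem 2.1.** Write $F(B)=Q(B)-\langle w,B\rangle$. Let $\sigma$ permute rows and columns, and write $A^\sigma,w^\sigma$ for the permuted matrices. By invariance, $A^\sigma$ minimizes $Q(B)-\langle w^\sigma,B\rangle$. For any $U\ge0$, submodularity and this optimality give

$$Q(U\vee A^\sigma)-Q(U)\le Q(A^\sigma)-Q(U\wedge A^\sigma)\le\langle w^\sigma,(A^\sigma-U)_+\rangle .$$

Since $U\vee A^\sigma-U=(A^\sigma-U)_+$, we obtain

$$F(U\vee A^\sigma)-F(U)\le\langle w^\sigma-w,(A^\sigma-U)_+\rangle.\tag{A.10}$$

We start from $U=A$ and repeatedly replace $U$ by $U\vee A^\sigma$, in three steps.

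*Step 1.* For each $i\ne u$, let $\sigma$ exchange rows $i$ and $u$. Since $U\ge A$, the matrix $(A^\sigma-U)_+$ vanishes outside these two rows, and on them it is at most $A^\sigma$. As $w\ge0$, the right side of (A.10) is at most $\rho_u+\rho_i$. In total, $F$ increases by at most $m\rho_u+T$.

*Step 2.* For each $j\ne v$, let $\sigma$ exchange columns $j$ and $v$. In the same way, $F$ increases by at most $q\gamma_v+T$ in total. At this point, for $i\neq u$ and $j\ne v$,

$$U_{ij}=\max\{A_{ij},A_{uj},A_{iv}\},\qquad \min\{U_{iv},U_{uj},U_{uv}\}\ge A_{uv}.\tag{A.11}$$

*Step 3.* Take in turn each $(i,j)$ whose term on the left of (2.3) is positive. Then $A_{ij},A_{uj},A_{iv}<A_{uv}$, and in particular $i\ne u$ and $j\ne v$. Let $\sigma$ exchange both rows $i,u$ and columns $j,v$.

Outside the four entries of $\{i,u\}\times\{j,v\}$, every entry of $A^\sigma$ equals the corresponding entry of a matrix used in Step 1 or Step 2. So $A^\sigma\le U$ there. At $(u,v)$, $(u,j)$ and $(i,v)$, the entries of $A^\sigma$ are $A_{ij}$, $A_{iv}$ and $A_{uj}$. These are below $A_{uv}$, hence below $U$ by (A.11).

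The replacement therefore changes only $U_{ij}$. It raises this entry from $\max\{A_{ij},A_{uj},A_{iv}\}$ to $A_{uv}$, and $w^\sigma_{ij}=w_{uv}$. By (A.10), $F$ decreases by at least the $(i,j)$ term of (2.3). Since no other entry changes, (A.11) remains valid for the pairs not yet treated.

The final matrix satisfies $F(U)\ge F(A)$, because $A$ is a minimizer. Adding the three steps gives (2.3). $\square$

**Proof of Theorems 2.2 and 4.1(i).** We apply Lemma A.1 with $\Lambda=1$. For Theorem 2.2, take $\eta=1$ and $c=(1-\alpha)/(Mb)^2$. For Theorem 4.1(i), note that $M=b=1$.

On the event of the lemma, suppose that some global minimizer $\hat\Theta$ covered by the theorem is accurate. Since $G\le\beta I$, for all $\Theta$,

$$\mathcal L_P(\hat\Theta)\le\mathcal L_P(\Theta)\le\mathcal L_P(\hat\Theta)-\langle R,\Theta-\hat\Theta\rangle+\tfrac\beta2\|\Theta-\hat\Theta\|^2+P(\Theta)-P(\hat\Theta).$$

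So $\hat\Theta$ minimizes $Q(\Theta)-\langle W,\Theta\rangle$, where $Q=P+\frac\beta2\|\cdot\|^2$. For any $B\ge0$, compare $\hat\Theta$ with the matrix having absolute values $B$ and the signs of $W$. This gives

$$Q(A)-\langle w,A\rangle\le Q(\hat\Theta)-\langle W,\hat\Theta\rangle\le Q(B)-\langle w,B\rangle .$$

The function $Q$ is invariant and submodular, so Theorem 2.1 applies.

Take $(u,v)$ from Lemma A.1(iii). For large $\mu$ we have $A_{uv}\ge2$. Consider any $(i,j)\in L$ for which $|\Gamma_{ij}|$, $A_{ij}$, $A_{uj}$ and $A_{iv}$ are all at most 1. Then $w_{ij}\ge x+1\ge w_{uv}+1$, so this pair contributes at least 1 to the left of (2.3). The number of other pairs in $L$ is at most $\|\Gamma\|^2+\|A\|^2+m\|A_{u\cdot}\|^2+q\|A_{\cdot v}\|^2$. Therefore

$$|L|\le Cmq\delta+m\rho_u+q\gamma_v+2T\le Cmq\delta .$$

This contradicts Lemma A.1(i) for large $K$. Neither the event nor the constants depend on $P$, so the conclusion is simultaneous. $\square$

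**Proof of Theorems 2.3 and 4.1(ii).** We apply Lemma A.1 with $\eta=0$. For Theorem 2.3, take $c=(2-\alpha)/(\Lambda Mb)^2$. For Theorem 4.1(ii), we have $\Lambda=M=b=1$.

Suppose a local minimizer is accurate, and take $(u,v)$ from Lemma A.1(ii). Since $\hat\theta_{uv}>0$, all four terms in

$$\beta\hat\theta_{uv}+R^r_{uv}+R^c_{uv}+R^e_{uv}=W_{uv}\le x$$

are nonnegative. By (A.6) and $\beta\ge1$,

$$\lambda_{uv}\le\hat\theta_{uv}+R^e_{uv}\le x,\qquad \kappa_u\le\|A_{u\cdot}\|\,\frac{\hat\theta_{uv}+R^r_{uv}}{\hat\theta_{uv}}\le C\|A_{u\cdot}\| .$$

Similarly, $\varsigma_v\le C\|A_{\cdot v}\|$. Balance and (A.5) now give $|R^e_{ij}|\le\Lambda x$ for all $(i,j)$, and

$$\|(|R|-\Lambda x)_+\|\le\|R^r\|+\|R^c\|\le\Lambda(\sqrt m\,\kappa_u+\sqrt q\,\varsigma_v).$$

Every $(i,j)\in L$ has either $|(G\Delta)_{ij}|>1$ or $|R_{ij}|\ge\Lambda x+1$. By (A.7),

$$|L|\le\|G\Delta\|^2+\|(|R|-\Lambda x)_+\|^2\le Cmq\delta ,$$

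which again contradicts Lemma A.1(i). $\square$

**Proof of Theorem 3.1.** Put

$$\tau=M\sqrt{2\log(sq/d)},\qquad \nu=M\big\{\sqrt{2d/s}+\sqrt{2\log(m/s)}\big\}.$$

The rescaled tuning parameters are $\lambda=2M\tau$ and $\kappa=2M\nu$. Let $g_i=\|(|\xi_{i\cdot}|-\tau)_+\|$ and $r_i=(g_i-\nu)_+$. By (A.2), $\mathrm Eg_i^2\le2M^2d/s$. By (A.3), $\Pr(r_i>y)\le(s/m)e^{-y^2/2M^2}$, so $\mathrm E\|r\|^2\le2M^2s$.

For $y\ge0$ we have

$$\tau y\le \mathrm{pe}_\lambda(y)+y^2/(8M^2).$$

This is clear for $y\le\lambda$. For $y>\lambda$, it follows from $\mathrm{pe}_\lambda(y)\ge\lambda^2\ge2M^2\tau^2$. The same inequality holds with $(\nu,\kappa)$ in place of $(\tau,\lambda)$.

Let $D$ be the support of $\Theta_0$, and let $z_i$ be row $i$ of $\hat\Theta$ with its entries in $D$ set to zero. Then

$$\langle\xi_{i\cdot},z_i\rangle\le\tau\sum_j|z_{ij}|+(\nu+r_i)\|z_i\|\le\sum_j\mathrm{pe}_\lambda(|z_{ij}|)+\mathrm{pe}_\kappa(\|z_i\|)+\frac{\|z_i\|^2}{4M^2}+r_i\|z_i\| .$$

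Sum over $i$, and use the monotonicity of SCAD and $\mathcal L_P(\hat\Theta)\le\mathcal L_P(\Theta_0)$. We obtain

$$\frac{\|\Delta\|^2}{4M^2}\le(\|\Xi_D\|+\|r\|)\|\Delta\|+P(\Theta_0).$$

Since $P(\Theta_0)\le\frac{a+1}2(d\lambda^2+s\kappa^2)\le C\psi_r$, it follows that $\mathrm E\|\Delta\|^2\le C\psi_r$. The column version is identical. $\square$

**Proof of Theorem 3.2.** For the upper bound, minimize (A.1) with $P=0$ over $\mathcal S$. Every support in $\mathcal S$ lies in a $d$-element subset $D$ of an $s\times t$ rectangle. There are at most $\binom ms\binom qt\binom{st}d\le e^\psi$ such sets. Then

$$\frac{\|\Delta\|^2}{2M^2}\le\langle\Xi,\Delta\rangle\le2\|\Delta\|\max_D\|\Xi_D\| ,$$

and (A.4) gives $\mathrm E\|\Delta\|^2\le C\psi$.

For the lower bound we may regard $\Sigma$ as known. The generalized least squares estimator is then sufficient. After rescaling, it is normal with mean $\Theta_0$ and covariance at least $M^{-2}I$. It can therefore be simulated from an observation of $\Theta_0$ in white noise of variance $M^{-2}$.

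In white noise of variance $\sigma^2$, the minimax squared error for vectors in $\mathbb R^J$ with at most $r$ nonzero entries is at least $c_0\sigma^2r\log(eJ/r)$, for a universal $c_0>0$ and all $1\le r\le J$ [3]. Apply this to three subsets of $\mathcal S$: one column with at most $s$ nonzero entries, one row with at most $t$, and a fixed $s\times t$ rectangle with at most $d$. These give the three terms of $\psi$. $\square$

**Proof of Corollary 3.3.** Theorems 2.2 and 2.3 hold along every sequence with $K\to\infty$. Take $\alpha=1/2$ and $n\theta_*^2=c\log K$, with the smaller of their two constants. There is then $K_0=K_0(M,\Lambda)$ such that, for $K\ge K_0$, every estimator in $\mathcal P$ satisfies (2.4) with probability at least $1/2$. Hence $\mathcal R\ge(c/8)\,d\log K$.

For $K<K_0$, we have $d\log K\le\psi\log K_0$. Together with Theorem 3.2, this shows that $\psi+d\log K\le C\mathcal R(\hat\Theta)$ for all $\hat\Theta\in\mathcal P$ and all $K$.

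If $sq\le mt$, then

$$\psi_r=s\log(em/s)+d+d\log K\le\psi+d\log K .$$

Otherwise the same bound holds for $\psi_c$. Finally, the estimators of Theorem 3.1 belong to $\mathcal P$, so $\inf_{\mathcal P}\mathcal R\le C\min(\psi_r,\psi_c)$. This closes the chain of inequalities. $\square$

**Proof of Theorem 4.2.** The lower bound follows from Theorem 4.1(ii). For the upper bound, we have $G=I$ and $K=sq/d$. Write $\lambda,\kappa$ for the rescaled tuning parameters, and let $g_i=\|(|\xi_{i\cdot}|-\lambda)_+\|$. By (A.2) and (A.3),

$$\mathrm Eg_i^2\le2d/s,\qquad\Pr(g_i>\kappa+y)\le(s/m)^2e^{-y^2/2}\quad(y\ge0).\tag{A.12}$$

Let $D$ and $z_i$ be as in the proof of Theorem 3.1. Take the inner product of row $i$ of (A.5) with $z_i$, and use (A.6). This gives

$$\Big(1-\frac1{a-1}\Big)\|z_i\|^2+\langle R^r_{i\cdot},z_i\rangle\le g_i\|z_i\| .$$

The inner product on the left is nonnegative, so $\|z_i\|\le Cg_i$. If row $i$ of $\Theta_0$ is zero, that inner product is at least $\kappa\|z_i\|-\|z_i\|^2/(a-1)$. Since $a>3$, such rows satisfy

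$$\|z_i\|\le\frac{a-1}{a-3}(g_i-\kappa)_+ .\tag{A.13}$$

By (A.12), $\mathrm E\sum_i\|z_i\|^2\le C(d+s)\le Cd$.

On the support, (A.5) gives

$$\|\Delta_D\|\le\|\Xi_D\|+\sqrt d\,\lambda+\sqrt s\,\kappa .$$

Here $\mathrm E\|\Xi_D\|^2\le d$ and $s\kappa^2=o(d\log K)$. Thus $\mathrm E\|\Delta\|^2\le(1+o(1))d\lambda^2$ uniformly over $\mathcal S$, as required.

It remains to count the selected entries. By (A.5) and (A.6), $z_{ij}\ne0$ implies $|\xi_{ij}|\ge\lambda$. The number $N_i$ of entries in row $i$ with $|\xi_{ij}|\ge\lambda$ is binomial with mean at most $d/s$. Since $d\ge s$, we get $\mathrm EN_i^2\le2(d/s)^2$.

The nonzero rows of $\Theta_0$ therefore contribute at most $d$ false entries in expectation. By (A.12), (A.13) and the Cauchy–Schwarz inequality, the zero rows contribute at most $m\cdot\sqrt2(d/s)(s/m)=\sqrt2\,d$. Adding the at most $d$ true entries gives a total below $4d$. $\square$

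**Proof of Theorem 5.1.** After rescaling, $\bar\Theta=\Theta_0+\Xi$, with independent standard normal noise. By (A.4), the noise on the selected rectangle has expected squared norm at most $C\{st+s\log(em)+t\log(eq)\}$. The remaining error is at most the sum of the squared norms of the omitted rows and columns of $\Theta_0$.

Let $\vartheta_i$ denote row $i$ of $\Theta_0$, and put

$$\zeta_1=\max_i\big|\|\xi_{i\cdot}\|^2-q\big|,\qquad \zeta_2=\max_{i:\vartheta_i\ne0}\frac{|\langle\xi_{i\cdot},\vartheta_i\rangle|}{\|\vartheta_i\|},$$

with $\zeta_2=0$ if $\Theta_0=0$. If a nonzero row $i$ is omitted, then some zero row $i'$ is selected, and $\|\vartheta_i+\xi_{i\cdot}\|\le\|\xi_{i'\cdot}\|$. Expanding gives $\|\vartheta_i\|^2\le2\zeta_2\|\vartheta_i\|+2\zeta_1$, and so $\|\vartheta_i\|^2\le4\zeta_2^2+4\zeta_1$.

The usual chi-squared and normal maximal inequalities [4] give

$$\mathrm E\zeta_1\le C\{\sqrt{q\log(em)}+\log(em)\},\qquad \mathrm E\zeta_2^2\le C\log(em).$$

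At most $s$ nonzero rows are omitted. The columns are treated in the same way. $\square$
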